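\documentclass{IEEEtran}
\usepackage{times,amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\def\dbf{{\bf d}}
\def\qbf{{\bf q}}
\def\Ac{{\mathcal A}}
\def\Bc{{\mathcal B}}
\def\Dc{{\mathcal D}}
\def\Kc{{\mathcal K}}
\def\Nc{{\mathcal N}}
\def\Sc{{\mathcal S}}
\def\Uc{{\mathcal U}}
\def\nn{\nonumber}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\MCCS}{\mathrm{MCCS}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{myDef}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\huge Decentralized Caching with Uncoded Placement under Nonuniform
File Popularity and Size: A Counting Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the lower bound of Deng and
Dong on the average rate of decentralized caching. In their model, files have
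arbitrary popularities and sizes, and each user independently stores a random
uncoded fraction of each file. We exhibit a family of libraries in which no
two members can share a broadcast message, and we count its members. The proof
uses no entropy, virtual user, subfile decomposition or large-file
approximation. It applies to every zero-error delivery scheme at every finite
file size. It also produces the bound in a form which shows that the
optimization problem defining it, previously treated as non-convex, is convex.
We then recover from one identity the two cases in which Deng and Dong showed
that the large-file rate of the decentralized modified coded caching scheme
(D-MCCS) meets the bound: at most two active users, and equal file sizes with a
symmetric optimal placement.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Coded caching lowers the load on a shared link by using the contents stored at
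the users to serve several requests with one transmission~\cite{MN14}. In its
decentralized form~\cite{MN15}, the users fill their caches independently, so
the placement can be made before anyone knows which users will be active. For
files of equal popularity and size, Yu, Maddah-Ali and Avestimehr~\cite{YMA}
determined the best rate under decentralized uncoded placement. The scheme
that achieves it is known as the \emph{decentralized modified coded caching
scheme} (D-MCCS).

Deng and Dong~\cite{DD23} studied files that differ in both popularity and
size. Their main theorem~\cite[Theorem~1]{DD23} is a lower bound on the
average rate of any delivery scheme under random uncoded placement. They also
showed that the optimized D-MCCS meets this bound when at most two users are
active~\cite[Theorem~2]{DD23}, and in a symmetric
case~\cite[Proposition~2]{DD23}.

The main step in their proof of the lower bound is an inequality quoted
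from~\cite{DD22}, which rests on the genie-based converses
of~\cite{YMA,SQG} for centralized caching. Approximate subfile sizes, given by
the law of large numbers, are then substituted into it. We show that the
theorem can be proved directly from the definition of a code.

\subsection{Contributions}

Our contribution is the proof of Theorem~\ref{thm:lb}, which is the lower bound
of~\cite{DD23} for any numbers of users and files and any popularities and
sizes. The whole proof is in Appendix~\ref{app:lb}. It consists of a comparison
of two libraries, the probability that one bit is missed by $i$ users, and the
binomial theorem. It relies on no result from caching, index coding or
information theory. The ideas behind it have clear precedents, which we
identify in Section~\ref{sec:related}.

The rest of the paper is not needed for that proof. We observe that the lower
bound is a convex program, and that the same count covers decoding errors and
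variable-length messages when the file bits are independent and uniform. We
also give one short proof of both tightness results of~\cite{DD23}.

\subsection{Organization and Notations}

Section~\ref{sec:related} compares the proof with earlier ones.
Sections~\ref{sec:model} and~\ref{sec:mccs} specify the model and the D-MCCS.
Section~\ref{sec:tradeoff} states the results, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\emph{Notations:} We write $|\Sc|$ for the number of elements of a set $\Sc$,
$\oplus$ for bitwise addition modulo two, and $E$ for expectation. We use the
conventions $0^0=1$ and $\binom{a}{s}=0$ for $s>a$. Empty sums are zero.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Works}\label{sec:related}

Table~\ref{tab:compare} summarizes the converse arguments closest to ours.

\begin{table*}[t]
\renewcommand{\arraystretch}{1.1}
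\centering
\caption{Converse arguments for caching with uncoded placement}
\label{tab:compare}
\begin{tabular}{|c|c|c|c|}
\hline
References & Files & Placement & Main tools\\ \hline\hline
\cite{YMA} & Uniform & Centralized, decentralized &
Virtual user, Fano's inequality\\ \hline
\cite{SQG,DD22} & Nonuniform & Centralized &
Virtual users, entropy bound, averaging over users\\ \hline
\cite{DD23} & Nonuniform & Decentralized &
Inequality of \cite{DD22}, law of large numbers for subfiles\\ \hline
\cite{WTP}; \cite{PR} & Uniform & Centralized; decentralized &
Index coding instance on subfiles, acyclic set\\ \hline
\cite{KNL} & Uniform & Centralized, decentralized &
Induction on cut-set bounds, sums over user subsets\\ \hline
This paper & Nonuniform & Decentralized &
Pigeonhole principle, linearity of expectation\\ \hline
\end{tabular}
\end{table*}

\subsection{Genie-Based Lower Bounds}

The closest work is~\cite{YMA}. It orders users with distinct requests and
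assembles a virtual user from parts of their caches. It shows that this user
can decode the requested files one after another, and applies Fano's inequality
to bound the message length. Sahraei, Quinton and Gastpar~\cite{SQG} extended
the method to nonuniform popularity by taking one virtual user for each
ordering of the files. The bounds in~\cite{DD22,DD23} follow this line.

The bits that we count are those that the virtual user of~\cite{YMA} lacks.
The choice of these bits, and the idea of counting them one bit at a time, are
due to that paper. We dispense with the virtual cache, the successive decoding
and the entropy inequality. Compared with~\cite{DD23}, we also dispense with
the subfiles and the approximation of their sizes.

\subsection{Index Coding and Data Exchange Bounds}

Wan, Tuninetti and Piantanida~\cite{WTP} turn delivery into an index coding
problem on subfiles. They find an acyclic set in its side information graph and
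apply the acyclic index coding bound. Peter and Rajan~\cite{PR} take a similar
route for decentralized placement with shared caches. Krishnan, Natarajan and
Lalitha~\cite{KNL} obtain the decentralized converse for uniform files and
distinct requests from a general data exchange bound, proved by induction.

Our comparison of two libraries is the classical confusability argument behind
the acyclic bound; see Bar-Yossef, Birk, Jayram and Kol~\cite{BBJK}, and Alon
\emph{et al.}~\cite{AHLSW} for confusion graphs. We claim no new principle.
The saving comes from applying the argument to the files themselves. The first
requested file in which two libraries differ already identifies a user whose
cache cannot tell them apart. There is then no index coding instance to build,
no acyclicity to verify, and no sum over subfiles to evaluate.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System Model}\label{sec:model}

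We use the model of~\cite{DD23}. A server broadcasts over an error-free link to
the users in $\Kc=\{1,\ldots,K\}$, each of whom can store $M$ bits. For
$n\in\Nc=\{1,\ldots,N\}$, file $W_n$ is a string of $F_n$ bits. A
\emph{library} is an assignment of values to all bit positions of all files.

In the placement phase, each user stores the bits at $q_nF_n$ positions of file
$n$, for every $n$. The positions are chosen uniformly at random, independently
of the other users and of the library. The vector $\qbf=[q_1,\ldots,q_N]^T$
satisfies
\begin{align}\label{eq:cons}
0\le q_n\le 1,\ \ n\in\Nc,\qquad \sum_{n\in\Nc}q_nF_n\le M.
\end{align}
An actual placement has integer $q_nF_n$. As in~\cite{DD23}, the optimization
problems below range over all real $\qbf$ satisfying~\eqref{eq:cons}.

In the delivery phase, a random set $\Ac\subseteq\Kc$ of $A=|\Ac|$ users is
active. In~\cite{DD23}, user $k$ is active with probability $p_{\text{a},k}$;
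we allow any distribution of $\Ac$. Each active user $k$ independently requests
a file $d_k$, which equals $n$ with probability $p_n$. We call $\Ac$ together
with $\dbf_\Ac=(d_k)_{k\in\Ac}$ the \emph{demand}. It is independent of the
placement. The set of requested files is $\Dc_\Ac=\{d_k:k\in\Ac\}$, and we put
$m=|\Dc_\Ac|$.

The demand and the cached positions are known to all parties. For each value of
these, a delivery scheme specifies a length $R$ and an arbitrary map from
libraries to messages in $\{0,1\}^R$. It also specifies a decoder for each
active user, whose inputs are the message and that user's cached bits. The
scheme is \emph{valid} if every active user $k$ outputs $W_{d_k}$ for every
library. Its \emph{average rate} is $\bar R=E[R]$, taken over the placement and
the demand.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decentralized Modified Coded Caching}\label{sec:mccs}

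We recall the D-MCCS~\cite{YMA,DD23}, which is needed only for the tightness
results. Let $W_{n,\Sc}$ consist of the bits of file $n$ that, among the active
users, are stored by exactly those in $\Sc$. If $|\Sc|=s$, its expected size is
\begin{align}\label{eq:a}
a_{n,s}\triangleq q_n^s(1-q_n)^{A-s}F_n.
\end{align}

\begin{myDef}
A \emph{leader group} $\Uc_\Ac\subseteq\Ac$ contains exactly one requester of
each file in $\Dc_\Ac$. A set $\Sc\subseteq\Ac$ is a \emph{non-redundant group}
if it contains a leader.
\end{myDef}

The server fixes a leader group. For every non-redundant group $\Sc$, it sends
$\bigoplus_{k\in\Sc}W_{d_k,\Sc\setminus\{k\}}$, with the shorter terms padded
by zeros. Decodability is shown in~\cite[Sec.~IV-B]{YMA}. The rate of the
scheme is evaluated in~\cite{DD23} for large files, where each subfile size may
be replaced by its mean:\footnote{Two given positions are both stored by a user
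with probability at most $q_n^2$, and both missed with probability at most
$(1-q_n)^2$. The size of $W_{n,\Sc}$ is therefore a sum of $F_n$ indicators
with nonpositive covariances, and has variance at most $F_n/4$. For fixed $K$,
the true expected length thus differs from~\eqref{eq:mccs} by
$O(\sqrt{\max_nF_n})$.}
\begin{align}\label{eq:mccs}
R_{\MCCS}(\dbf_\Ac;\qbf)\triangleq
\sum_{\Sc\subseteq\Ac:\,\Sc\cap\Uc_\Ac\ne\emptyset}\
\max_{k\in\Sc}a_{d_k,|\Sc|-1}.
\end{align}
We keep the problem labels of~\cite{DD23}. The rate of the optimized D-MCCS is
the value of
\begin{align}
\textbf{P0}:\ \min_{\qbf}\ \bar R_{\MCCS}(\qbf)\triangleq
E\big[R_{\MCCS}(\dbf_\Ac;\qbf)\big]\quad\text{s.t. }\eqref{eq:cons}.\nn
\end{align}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Memory-Rate Tradeoff for Decentralized Caching}\label{sec:tradeoff}

We first state the lower bound and then compare it with {\bf P0}.

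\subsection{Lower Bound for Decentralized Caching}

The idea is to line up one requester of each requested file. In the $i$th file,
we keep the positions that none of the first $i$ requesters has stored. Each
way of filling the kept positions requires a message of its own.

\begin{theorem}[{\cite[Theorem~1]{DD23}}]\label{thm:lb}
In the model of Section~\ref{sec:model}, every valid scheme with placement
vector $\qbf$ satisfies $\bar R\ge\bar R_{\lb}(\qbf)$, where
\begin{align}\label{eq:avg}
\bar R_{\lb}(\qbf)\triangleq E_\Ac\bigg[\sum_{\dbf_\Ac\in\Nc^A}
\bigg(\prod_{k\in\Ac}p_{d_k}\bigg)R_{\lb}(\Dc_\Ac;\qbf)\bigg]
\end{align}
and, with $\pi$ ranging over the bijections $\{1,\ldots,m\}\to\Dc_\Ac$,
\begin{align}
&R_{\lb}(\Dc_\Ac;\qbf)\nn\\
&\triangleq\max_{\pi}\sum_{s=0}^{A-1}\sum_{i=1}^{m}\binom{A-i}{s}
q_{\pi(i)}^s(1-q_{\pi(i)})^{A-s}F_{\pi(i)}\label{eq:long}\\
&=\max_{\pi}\sum_{i=1}^{m}(1-q_{\pi(i)})^{i}F_{\pi(i)}.\label{eq:short}
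\end{align}
Hence, whatever the choice of $\qbf$, the average rate is at least the value of
\begin{align}
\textbf{P3}:\ \min_{\qbf}\ \bar R_{\lb}(\qbf)\quad
\text{s.t. }\eqref{eq:cons}.\nn
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lb}.
\end{IEEEproof}

In~\cite{DD23}, the bound is given in the form~\eqref{eq:long}, and the terms
of~\eqref{eq:avg} are grouped by the value of $\Dc_\Ac$. There {\bf P3} is
treated as a non-convex problem, and a stationary point is computed by
successive geometric programming. The form~\eqref{eq:short} shows that such
approximations are unnecessary.

\begin{corollary}\label{cor:convex}
{\bf P3} is a convex optimization problem.
\end{corollary}
\begin{IEEEproof}
For each integer $i\ge1$, the function $(1-q)^i$ is convex on $[0,1]$. Maxima
and nonnegative combinations preserve convexity, and the
constraints~\eqref{eq:cons} are linear.
\end{IEEEproof}

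Some earlier converses permit a small error probability~\cite{YMA} or measure
the message by its entropy~\cite{SQG}. The counting proof covers these
conventions too.

\begin{proposition}\label{prop:robust}
Let the library be uniformly distributed and independent of the placement and
the demand, and let the placement vector be $\qbf$.
\begin{enumerate}
\item If the overall probability that some active user decodes incorrectly is
at most $\epsilon$, then
\[
\bar R\ge\bar R_{\lb}(\qbf)-\frac12-\epsilon\sum_{n\in\Nc}F_n.
\]
\item If decoding is always correct but the message length may depend on the
library, then the entropy of the message, given the cached positions and the
demand, is at least $\bar R_{\lb}(\qbf)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:robust}.
\end{IEEEproof}

\subsection{Memory-Rate Tradeoff Characterization}

Problems {\bf P0} and {\bf P3} have the same feasible set. Their objectives can
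also be written as sums over the same user groups, and compared term by term.
This gives both tightness results of~\cite{DD23}.

\begin{theorem}[{\cite[Theorem~2]{DD23}}]\label{thm:two}
If at most two users are active at a time, then
$\bar R_{\MCCS}(\qbf)=\bar R_{\lb}(\qbf)$ for every feasible $\qbf$. In
particular, {\bf P0} and {\bf P3} have the same value.
\end{theorem}

\begin{proposition}[{cf.~\cite[Proposition~2]{DD23}}]\label{prop:sym}
Let $F_1=\cdots=F_N$, with any number of active users. If {\bf P3} has an
optimal solution $\qbf^*$ with $q_1^*=\cdots=q_N^*$, then $\qbf^*$ is also
optimal for {\bf P0}, and the two problems have the same value.
\end{proposition}
\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:tight}.
\end{IEEEproof}

In these two cases, the optimized D-MCCS therefore gives the exact memory-rate
tradeoff of the model for large files.

\begin{Remark}
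In~\cite{DD23}, Theorem~\ref{thm:two} is expressed by conditioning the averages
on $A\le2$. This is included above, because the distribution of $\Ac$ is
arbitrary. The optimality of $\qbf^*$ for {\bf P0}, which is a conclusion of
Proposition~\ref{prop:sym}, is a hypothesis in~\cite{DD23}.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Discussion}\label{sec:conclusion}

We proved the lower bound of Deng and Dong by counting libraries that need
different messages. The proof is valid for finite files and gives the bound in
a convex form. Their two tightness results follow from one regrouping of the
bound.

The count depends on the placement being uncoded: changing bits at positions
that a user has not stored must leave its cache unchanged. It gives no bound
for coded placement. We also make no claim that the bound is achievable beyond
the cases of Theorem~\ref{thm:two} and Proposition~\ref{prop:sym}.

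\appendices

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\begin{IEEEproof}
Fix a demand, a bijection $\pi$, and for each $i=1,\ldots,m$ a user $u_i$ who
requests file $\pi(i)$. These users are distinct. For any outcome of the
placement, let $\Bc_i$ be the set of positions of file $\pi(i)$ stored by none
of $u_1,\ldots,u_i$, and let $b=\sum_{i}|\Bc_i|$.

There are $2^b$ libraries that are zero outside $\Bc_1\cup\cdots\cup\Bc_m$.
Take two different ones, and let $i$ be the least index such that they differ
in file $\pi(i)$. They differ only within $\Bc_i\cup\cdots\cup\Bc_m$, and $u_i$
stores no position of this set. So $u_i$ has the same cached bits under both
libraries, yet must output different files. The two messages must therefore
differ. Thus $2^R\ge2^b$, that is, $R\ge b$.

The users choose their positions independently of each other and of the demand.
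Hence each position of file $\pi(i)$ lies in $\Bc_i$ with probability
$(1-q_{\pi(i)})^i$, and
\begin{align}\label{eq:mean}
E[R\mid\Ac,\dbf_\Ac]\ge E[b\mid\Ac,\dbf_\Ac]
=\sum_{i=1}^m(1-q_{\pi(i)})^iF_{\pi(i)}.
\end{align}
Maximizing the right side over $\pi$ gives~\eqref{eq:short}. This
equals~\eqref{eq:long} since, for $1\le i\le A$, the binomial theorem gives
\begin{align*}
(1-q)^i&=(1-q)^i\big(q+(1-q)\big)^{A-i}\\
&=\sum_{s=0}^{A-1}\binom{A-i}{s}q^s(1-q)^{A-s}.
\end{align*}
Averaging over the demand yields $\bar R\ge\bar R_{\lb}(\qbf)$, which is at
least the value of {\bf P3}.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

\begin{IEEEproof}
For each demand, choose $\pi$ attaining~\eqref{eq:short}, and define $\Bc_i$
and $b$ as in Appendix~\ref{app:lb}. The equality in~\eqref{eq:mean} gives
$E[b]=\bar R_{\lb}(\qbf)$.

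Fix the demand and the cached positions. Sort the libraries into classes of
size $2^b$ by their values outside $\Bc_1\cup\cdots\cup\Bc_m$. The comparison
in Appendix~\ref{app:lb} uses only that the two libraries lie in one class and
that $u_i$ decodes correctly on both. So, within a class, the libraries on
which all active users decode correctly have distinct messages.

1) Put $\Delta=\max\{b-R,0\}$. At most $2^R$ libraries in each class are
decoded correctly by all active users. Given the demand and the cached
positions, the probability of success is thus at most $2^{-\Delta}$. Also,
$\Delta\le\sum_nF_n$. Splitting $E[\Delta]$ according to success and failure,
we get
\[
E[b]-\bar R\le E[\Delta]\le E\big[\Delta2^{-\Delta}\big]
+\epsilon\sum_{n\in\Nc}F_n.
\]
The claim follows because $t2^{-t}\le1/2$ for every integer $t\ge0$.

2) Given the class as well, the message is uniform on $2^b$ values and has
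entropy $b$. Conditioning does not increase entropy, so the entropy in question
is at least $E[b]$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorem~\ref{thm:two} and Proposition~\ref{prop:sym}}
\label{app:tight}

\begin{IEEEproof}
We sort the non-redundant groups by their first leader, a device used for
centralized caching in~\cite{DD22}. Fix a demand and a bijection $\pi$, and let
$u_i$ be the leader who requests $\pi(i)$. For a non-redundant group $\Sc$, let
$\ell_\pi(\Sc)$ be the leader $u_i\in\Sc$ of least index. A group of size $s+1$
has first leader $u_i$ exactly when it consists of $u_i$ and $s$ users from
$\Ac\setminus\{u_1,\ldots,u_i\}$. There are $\binom{A-i}{s}$ such groups,
so~\eqref{eq:long} reads
\begin{align}\label{eq:first}
R_{\lb}(\Dc_\Ac;\qbf)=\max_\pi
\sum_{\Sc\subseteq\Ac:\,\Sc\cap\Uc_\Ac\ne\emptyset}
a_{d_{\ell_\pi(\Sc)},|\Sc|-1}.
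\end{align}
Each term is one of the candidates for the corresponding maximum
in~\eqref{eq:mccs}. Hence $R_{\lb}\le R_{\MCCS}$, with equality if some $\pi$
makes the first leader a maximizer in every non-redundant group.

Let $A\le2$. The condition is automatic for groups of one user. The only other
possible group is $\Ac$ itself, when $A=2$. It is handled by taking $\pi(1)$ to
be a requested file $n$ with the largest $a_{n,1}$. Averaging over the demand
proves Theorem~\ref{thm:two}.

Under the hypotheses of Proposition~\ref{prop:sym}, the numbers $a_{n,s}$ at
$\qbf^*$ do not depend on $n$, so every $\pi$ meets the condition. For every
feasible $\qbf$, we then have
\[
\bar R_{\MCCS}(\qbf^*)=\bar R_{\lb}(\qbf^*)\le\bar R_{\lb}(\qbf)
\le\bar R_{\MCCS}(\qbf),
\]
which proves Proposition~\ref{prop:sym}.
\end{IEEEproof}

\end{document}
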